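# On Kernel Derivative Approximation in Operator Norm: Fourier Features Need $d^{r/2}$ Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features (RFF) approximate a fixed partial derivative of a smooth shift-invariant kernel as accurately as its values. We determine how far this guarantee can be strengthened when derivatives are measured in operator norm, that is, along all directions at once. For derivatives of order $r$ of the Gaussian kernel on a ball of polylogarithmic radius in $\mathbb R^d$, we prove that every approximation built on $m$ frequencies has error at least $\min\{1,\sqrt{d/m}+d^{r/2}/m\}$, up to logarithmic factors. The frequencies may be optimized, the weights may be negative and unbounded, and the cosine may be replaced by arbitrary smooth functions. Plain RFF achieves the rate $\sqrt{d/m}+d^{r/2}/m$, whereas unrestricted feature maps achieve $\sqrt{d/m}$ at every order. Fourier features are therefore polynomially suboptimal from the third derivative on. The proof rests on a dimension-free trace inequality for symmetric tensors. A condition on the radius is necessary: on small balls, Strassen's algorithm beats the exponent $r/2$.

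## 1 INTRODUCTION

Kernel methods extend naturally from function values to derivatives. Let $k$ be a smooth kernel on $\mathbb R^d$ with reproducing kernel Hilbert space $\mathcal H_k$. Directional derivatives at a point are bounded linear functionals on $\mathcal H_k$, and their inner products are the kernel derivatives
$$\partial^{p,q}_{u,v}k(x,y):=\langle u,\nabla_x\rangle^p\langle v,\nabla_y\rangle^q\,k(x,y).$$
These numbers determine the solution of regularized learning problems with derivative information [25].

Random Fourier features (RFF) [18] make such problems scalable by replacing a shift-invariant $k$ with
$$\hat k(x,y)=\frac1m\sum_{j=1}^m\cos\langle\omega_j,x-y\rangle,\tag{1}$$
where the $\omega_j$ are drawn independently from the spectral measure. Szabó and Sriperumbudur [22] showed that differentiating (1) costs essentially nothing. Under a Bernstein condition, the uniform error for a fixed partial derivative is of order $\sqrt{d/m}$, times a factor logarithmic in the diameter of the domain, just as for kernel values [20]. Chamakh, Gobet and Szabó [8] covered derivatives of every order under an Orlicz condition.

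These guarantees fix the directions of differentiation before the frequencies are drawn. Coordinate-free quantities require all directions at once. For example, the largest curvature available to a function of unit norm is given by
$$\sup_{\|f\|_{\mathcal H_k}\le1}\|\nabla^2f(x)\|_{\rm op}^2=\max_{\|u\|_2=1}\partial^{2,2}_{u,u}k(x,x).$$
We ask whether the rate of [22] can be made uniform over directions, either by RFF or by a better design such as a quadrature rule [4, 10, 16]. The available lower bounds leave this open.

- For independent Gaussian frequencies and even $r=p+q$, the error of (1) at $x=y$ is the deviation of a sample moment tensor. Its order is $\sqrt{d/m}+d^{r/2}/m$ [2]. A related $\Omega(d/\varepsilon^2)$ bound for kernel distances appears in [11]. Both results concern random sampling only.
- For arbitrary frequencies with *non-negative* weights and even $r$, accuracy at $x=y$ gives an embedding of $\ell_2^d$ into $\ell_r^m$, which forces $m=\Omega(d^{r/2})$ [6, 13]. This argument needs positivity, and the bound does not grow with the accuracy.
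- Alon's rank bound [3] applies to every feature map; see [14] for the Gaussian kernel. By Theorem 2 below, no argument valid for every feature map can give more than $d\ln(2R)/\varepsilon^2$ on a ball of radius $R$.
- The classical depth separations for radial functions assume an unbounded domain [12] or bounded weights [9]. The difficulty of dropping both assumptions is discussed in [19].

Our **contribution** is a lower bound on compact domains that assumes nothing about the frequencies, the weights or the activation functions. For the Gaussian kernel it shows that the smallest number of frequencies giving error $\varepsilon$ in all directions is
$$\widetilde\Theta\left(\frac d{\varepsilon^2}+\frac{d^{r/2}}\varepsilon\right).\tag{2}$$
Thus the rate of [22] extends to the operator norm exactly when $r\le2$, up to logarithms. At every order, no redesign improves on plain RFF by more than a polylogarithmic factor.

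Section 2 defines the error and the class of approximations. The results are stated in Section 3 and proved in Section 4. The supplement contains the example on small balls.

## 2 PROBLEM FORMULATION

**Notations:** $B_R$ is the closed Euclidean ball of radius $R$ around $0\in\mathbb R^d$, and $\mathbb S^{d-1}$ is the unit sphere. For vectors, $\|\cdot\|_2$ is the Euclidean norm. For matrices, $\|\cdot\|_a$ is the Schatten $a$-norm, so $a=1,2,\infty$ give the trace, Frobenius and spectral norms. $A\succeq0$ means that $A$ is positive semidefinite. $\widetilde\Theta$ and $\widetilde\Omega$ hide powers of $\ln d$.

Fix integers $p,q\ge0$ with $r=p+q\ge1$. We consider kernels
$$k(x,y)=\int_{\mathbb R^d}\cos\langle\omega,x-y\rangle\,\mathrm d\Lambda(\omega),$$
where $\Lambda$ is a rotation-invariant probability measure with finite $r$-th moment and
$$\Lambda\big(\{\omega:\ d/2\le\|\omega\|_2^2\le2d\}\big)\ge\lambda>0.\tag{3}$$
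Condition (3) says that $k$ varies on the unit length scale. The Gaussian kernel $e^{-\|x-y\|_2^2/2}$ has $\Lambda=N(0,I_d)$ and satisfies (3) with $\lambda=1/2$ for $d\ge16$. Inverse multiquadric and sufficiently smooth Matérn kernels with fixed parameters are also covered, with $\lambda$ independent of $d$.

We measure the error by
$$\|f\|_{p,q,R}:=\max_{a\le p,\ b\le q}\ \ \sup_{u,v\in\mathbb S^{d-1}}\ \ \sup_{x,y\in B_R}\big|\partial^{a,b}_{u,v}f(x,y)\big|.$$
The competitors form the class $\mathcal R_m$ of all functions
$$\hat k(x,y)=\sum_{i,j=1}^m\psi_{ij}\big(\langle\omega_i,x\rangle,\langle\omega_j,y\rangle\big),\qquad\omega_j\in\mathbb R^d\setminus\{0\},\quad\psi_{ij}\in C^r(\mathbb R^2).\tag{4}$$
This class contains (1), its variant with random phases, and quadrature rules with signed weights. It contains spherical-radial rules with $m$ directions and any number of radii. It also contains $\varphi(x)^TA\varphi(y)$ for every matrix $A$ and every layer $\varphi$ of $m$ smooth neurons.

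Our **goal** is to determine $\inf_{\hat k\in\mathcal R_m}\|k-\hat k\|_{p,q,R}$.

## 3 MAIN RESULT

**Theorem 1 (Lower bound for arbitrary frequencies and weights).** *There are $c,C>0$, depending only on $r$ and $\lambda$, with the following property. Let $k$ be as in Section 2, let $d\ge C$ and $d\le m\le\exp(d^{1/4})$, and let $\hat k\in\mathcal R_m$. Put $\ell=\ln m$ if $\hat k$ is a positive semidefinite kernel, and $\ell=\ln^2m$ otherwise. If $R\ge C\ell^{3/2}$, then*
$$\|k-\hat k\|_{p,q,R}\ \ge\ c\,\min\left\{1,\ \frac1\ell\left(\sqrt{\frac dm}+\frac{d^{r/2}}m\right)\right\}.$$

The next result, obtained by standard methods, shows that this bound is nearly sharp and that it is specific to the form (4).

**Theorem 2 (Upper bounds).** *Let $k$ be the Gaussian kernel, $r\ge2$, $d\ge3$ and $R\ge1$. There is a $C$, depending only on $r$, such that the following hold.*

*(i) Let $m\ge d$ and $D=d\ln(Rm)$. With probability at least $1-2e^{-d}$, the RFF approximation (1) satisfies*
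$$\|k-\hat k\|_{p,q,R}\le C\left(\sqrt{\frac Dm}+\frac{D\ln^{r/2}m+d^{r/2}}m\right).$$

*(ii) For every $\varepsilon\in(0,1)$ there is a smooth map $\phi:\mathbb R^d\to\mathbb R^n$, with $n\le Cd\ln(2R)/\varepsilon^2$, such that $\|k-\langle\phi(\cdot),\phi(\cdot)\rangle\|_{p,q,R}\le\varepsilon$.*

The bounds for $r=2$ also apply to $r=1$, since the norm increases with $p$ and $q$.

**Remarks.**

- **Number of frequencies:** Take the Gaussian kernel and fix $a>0$. Let $d^{-a}\le\varepsilon\le c'$ and $C'\ln^3d\le R\le d^a$, for suitable $c',C'$ depending on $r$ and $a$. Then the least $m$ for which $\mathcal R_m$ achieves error $\varepsilon$ is given by (2). Indeed, Theorem 2(i) gives the upper bound and Theorem 1 the lower bound. The case $m<d$ cannot occur, because $\hat k(\cdot,0)$ is then constant along a line through the origin.

- **Fourier versus general features:** At constant accuracy and $p=q=2$, a general feature map needs only $O(d\ln(2R))$ coordinates, while Fourier features need $\widetilde\Theta(d^2)$ frequencies. The map in Theorem 2(ii) is a linear compression of many Fourier features. Theorem 1 shows that compression cannot reduce the number of underlying frequencies.

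- **Shallow networks:** Take $\hat k(x,y)=f(x-y)$ in the range of the first remark. A one-hidden-layer network $f$ that approximates $e^{-\|z\|_2^2/2}$ on $B_{2R}$, together with its directional derivatives up to order $r$, needs $\widetilde\Omega(d^{r/2}/\varepsilon)$ neurons. This holds for all $C^r$ activations and all weights.

- **Size of the domain:** The condition on $R$ cannot be dropped. For the Gaussian kernel and large $d$, the supplement constructs $\hat k\in\mathcal R_m$ with
$$m\le d^{1.9},\qquad\|k-\hat k\|_{2,2,R}\le CR+o(1)\quad\text{for all }R\le1,\tag{5}$$
where $C$ is absolute and $o(1)$ refers to $d\to\infty$. The conclusion of Theorem 1 therefore fails on balls of a small, dimension-independent radius. We do not determine the exponent for radii between this constant and $\operatorname{polylog}(d)$, nor the exact logarithmic factors in (2).

- **Difficulty:** In (1), a frequency of length $\sqrt d$ contributes $d^{r/2}/m$ to the $r$-th derivative along its own direction. In (4), such contributions can cancel, and (5) shows that cancellation can change the exponent. Hence a bad direction cannot be read off from a single term.

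  We use only the fact that the tensors $\omega_j^{\otimes a}$ span a space of dimension at most $m$ for every $a$. An entropy argument shows that $O(\ln m)$ random contractions of a tensor in this span reveal a direction carrying a constant fraction of the remaining squared norm. The resulting trace inequality (Lemma 3) depends neither on $d$ nor on the conditioning of the frequencies.

## 4 PROOFS

**Notations:** Constants $c,C$ depend only on $r$ and $\lambda$ and may change between occurrences. A *state* is a matrix $\rho\succeq0$ of trace one. For $X\succeq0$ let
$$H(X)=-\operatorname{tr}\big[X\ln(X/\operatorname{tr}X)\big],\qquad H(0)=0.$$
This entropy is homogeneous of degree one and depends only on the nonzero eigenvalues. On states of rank at most $m$ it lies in $[0,\ln m]$. The vectors $g_1,g_2,\dots$ are independent standard complex Gaussians in $\mathbb C^d$, so $\mathbb Eg_ig_i^*=I$.

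Given $\omega_1,\dots,\omega_m$, let $W_a=\operatorname{span}_{\mathbb C}\{\omega_j^{\otimes a}:j\le m\}\subset(\mathbb C^d)^{\otimes a}$, with orthogonal projection $P_a$. A matrix is *supported on $W_a$* if $A=P_aAP_a$. Equivalently, it is a linear combination of the matrices $\omega_i^{\otimes a}(\omega_j^{\otimes a})^T$. For such $A$ and $w\in(\mathbb C^d)^{\otimes t}$, put
$$A[w]=(w^*\otimes I)A(w\otimes I),$$
and let $A_{(j)}$ be the partial trace of $A$ onto $j$ factors. These matrices are supported on $W_{a-t}$ and $W_j$, respectively. By symmetry, they do not depend on which factors are contracted or traced out.

We use the following classical facts.

- Pinsker's inequality [24]: $\operatorname{tr}[\sigma(\ln\sigma-\ln\rho)]\ge\frac12\|\sigma-\rho\|_1^2$ for states $\sigma,\rho$.
- The Powers–Størmer inequality [17]: $\|X^{1/2}-Y^{1/2}\|_2^2\le\|X-Y\|_1$ for $X,Y\succeq0$.
- Markov's inequality: a polynomial $f$ of degree at most $s$ on an interval of length $b$ satisfies $\sup|f'|\le(2s^2/b)\sup|f|$.

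The **proof of Theorem 1** has five steps.

1. We show that a random contraction lowers an entropy, unless the contracted factor has a dominant direction.
2. Since the entropy is at most $\ln m$, such a direction appears after $O(\ln m)$ contractions.
3. We turn this into a trace inequality.
4. We apply the inequality to the Hermite coefficients of $\hat k$.
5. We compare the result with the decay of $k$ away from the diagonal.

Measuring tensor factors until an entropy stops decreasing is an idea from information-theoretic de Finetti theorems, in particular [7]. Step 4 uses the familiar fact that ridge functions have rank-one Hermite coefficients; see for example [15].

### Step 1

**Lemma 1.** *Let $K_1,\dots,K_d$ be complex matrices of equal size with $\sum_i\|K_i\|_2^2=1$, and let $\Gamma_{ij}=\operatorname{tr}(K_iK_j^*)$. Let $G=\sum_i\bar\xi_iK_i$ for a standard complex Gaussian vector $\xi$. Then*
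$$\chi:=H(\mathbb EGG^*)+H(\mathbb EG^*G)-2\,\mathbb EH(GG^*)$$
*is non-negative, and $2\|\Gamma\|_2\ge1-\sqrt{10\chi}$.*

*Proof.* Put $w=\|G\|_2^2$, $\rho_1=\mathbb EGG^*$ and $\rho_2=\mathbb EG^*G$. Then $\mathbb Ew=1$ and $\rho_1,\rho_2$ are states. Define
$$\delta_1=\mathbb E\|GG^*-w\rho_1\|_1,\qquad\delta_2=\mathbb E\|G^*G-w\rho_2\|_1.$$
The difference $H(\rho_1)-\mathbb EH(GG^*)$ is the mean, with weight $w$, of the relative entropy of $GG^*/w$ with respect to $\rho_1$. By the inequalities of Pinsker and Jensen it is at least $\delta_1^2/2$. The same argument applies to $G^*G$, and $H(G^*G)=H(GG^*)$. Hence $\delta_1^2+\delta_2^2\le2\chi$.

Let $G'$ be an independent copy of $G$, with $w'=\|G'\|_2^2$. Direct computation gives
$$\operatorname{Var}w=\mathbb E|\operatorname{tr}(GG'^*)|^2=\|\Gamma\|_2^2.$$
We estimate $\mathbb E\|GG'^*\|_1$ from both sides.

The map $S(X,Y)=XY^*-\operatorname{tr}(XY^*)\rho_1$ is sesquilinear, so
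$$S(G,G')=\frac14\sum_{a=0}^3\mathrm i^a\,S(G+\mathrm i^aG',\,G+\mathrm i^aG').$$
Each $G+\mathrm i^aG'$ has the law of $\sqrt2G$. Thus $\mathbb E\|S(G,G')\|_1\le2\delta_1$, and
$$\mathbb E\|GG'^*\|_1\le\|\Gamma\|_2+2\delta_1.\tag{6}$$

Next put $X=G^*G$ and $Y=G'^*G'$. The polar decomposition and the Powers–Størmer inequality give
$$\|GG'^*\|_1=\|X^{1/2}Y^{1/2}\|_1\ge\operatorname{tr}(X^{1/2}Y^{1/2})\ge\tfrac12\big(w+w'-\|X-Y\|_1\big).$$
Moreover, $\mathbb E\|X-Y\|_1\le2\delta_2+\mathbb E|w-w'|\le2\delta_2+\sqrt2\|\Gamma\|_2$. Therefore
$$\mathbb E\|GG'^*\|_1\ge1-\delta_2-\|\Gamma\|_2.\tag{7}$$
Combine (6) and (7) with $2\delta_1+\delta_2\le\sqrt{5(\delta_1^2+\delta_2^2)}\le\sqrt{10\chi}$. ∎

### Step 2

Put
$$n=\lceil\max(80\ln m,\,64r)\rceil,\qquad L=2n,\qquad\kappa=\tfrac12\,64^{-r}.$$
A *test* is a matrix on $(\mathbb C^d)^{\otimes L}$ of the form
$$M=\mathbb E\big[gg^*\otimes(uu^T)^{\otimes r}\otimes I\big],\tag{8}$$
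where $0\le t<n$, $g=g_1\otimes\dots\otimes g_t$, and $u\in\mathbb S^{d-1}$ is a Borel function of $g_1,\dots,g_t$. Since $\mathbb Egg^*=I$, every test satisfies $0\preceq M\preceq I$.

**Lemma 2.** *For every state $\rho$ supported on $W_L$ there is a test $M$ with $\operatorname{tr}(M\rho)\ge2\kappa$.*

*Proof.* Write $\rho^t=\rho[g_1\otimes\dots\otimes g_t]$, so that $\mathbb E\operatorname{tr}\rho^t=1$. Define
$$H_{j,t}=\mathbb EH\big(\rho^t_{(j)}\big),\qquad\chi_{j,t}=H_{j,t}+H_{j+1,t}-2H_{j,t+1}.$$
Since $\dim W_j\le m$, we have $0\le H_{j,t}\le\ln m$. Let $J_t$ be binomial with parameters $n-t$ and $1/2$. Then $J_t$ has the law of $J_{t+1}$ plus an independent fair bit. Hence
$$\sum_{t=0}^{n-1}\mathbb E\chi_{J_{t+1},t}=2\sum_{t=0}^{n-1}\big(\mathbb EH_{J_t,t}-\mathbb EH_{J_{t+1},t+1}\big)\le2\ln m.$$
We can therefore fix $j,t$ with $j+t<n$ and $\chi_{j,t}\le2\ln m/n\le1/40$.

Let $\tilde{\mathbb E}$ denote expectation over $g_1,\dots,g_t$ with weight $\operatorname{tr}\rho^t$, and put $\sigma=\rho^t/\operatorname{tr}\rho^t$. Choose a unit vector $\Psi\in(\mathbb C^d)^{\otimes(L-t)}\otimes\mathbb C^m$ such that $\sigma$ is the partial trace of $\Psi\Psi^*$ over $\mathbb C^m$. Arrange its entries as $(K_i)_{\alpha\beta}$, where $i$ indexes the first factor, $\alpha$ the next $j$ factors, and $\beta$ the rest. In the notation of Lemma 1, with $\xi=g_{t+1}$,
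$$\Gamma=\sigma_{(1)},\qquad GG^*=\sigma[g_{t+1}]_{(j)},\qquad\mathbb E_\xi GG^*=\sigma_{(j)}.$$
Also, $\mathbb E_\xi G^*G=\sum_iK_i^*K_i$ has the same nonzero eigenvalues as $\sigma_{(j+1)}$. By homogeneity of $H$, the quantity $\chi$ of Lemma 1 satisfies $\tilde{\mathbb E}\chi=\chi_{j,t}$. Lemma 1 and Jensen's inequality give $\tilde{\mathbb E}\|\Gamma\|_2\ge1/4$.

Let $u$ be a measurably chosen real unit eigenvector for the top eigenvalue of $\operatorname{Re}\Gamma$. Since $\operatorname{Re}\Gamma\succeq\Gamma/2$ and $\operatorname{tr}\Gamma=1$,
$$\tilde{\mathbb E}\,u^T\Gamma u\ge\tfrac12\tilde{\mathbb E}\|\Gamma\|_\infty\ge\tfrac12\tilde{\mathbb E}\|\Gamma\|_2^2\ge\tfrac1{32}.$$

Put $a=L-t\ge64r$, $\Pi_1=uu^T$ and $\Pi_0=I-uu^T$. The formula
$$\mathbb P(b_1,\dots,b_a)=\tilde{\mathbb E}\operatorname{tr}\big[\sigma(\Pi_{b_1}\otimes\dots\otimes\Pi_{b_a})\big]$$
defines exchangeable random bits, whose sum $Z$ has mean at least $a/32$. For the test (8) built from these $t$ and $u$, Jensen's inequality yields
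$$\operatorname{tr}(M\rho)=\mathbb P(b_1=\dots=b_r=1)=\frac{\mathbb E\binom Zr}{\binom ar}\ge\mathbb E\left(\frac{(Z-r)_+}a\right)^r\ge64^{-r}.\qquad∎$$

### Step 3

**Lemma 3 (Trace inequality).** *Let $s=NL$ with an integer $N\ge1$, let $A$ be supported on $W_s$, and put $\eta=\max_{u\in\mathbb S^{d-1}}\|A[u^{\otimes r}]\|_\infty$. Then*
$$|\operatorname{tr}A|\le\frac{m\eta}\kappa+(1-\kappa)^N\|A\|_1.$$
*If $N=1$ and $A\succeq0$, the last term can be omitted.*

*Proof.* The states supported on $W_L$ form a compact convex set. By Lemma 2 and the minimax theorem, some finite convex combination $M$ of tests satisfies $P_LMP_L\succeq\kappa P_L$. Put $Q=I-M\succeq0$. For $a\ge iL$ we have $W_a\subset W_L^{\otimes i}\otimes(\mathbb C^d)^{\otimes(a-iL)}$, and therefore
$$0\preceq P_a(Q^{\otimes i}\otimes I)P_a\preceq(1-\kappa)^iP_a.\tag{9}$$

The matrix $A[u^{\otimes r}]$ is supported on $W_{s-r}$. Thus $|\operatorname{tr}(A[u^{\otimes r}]Y)|\le\eta\operatorname{tr}(P_{s-r}Y)$ whenever $Y\succeq0$. For a single test $M'$ as in (8) and $0\le i<N$, it follows that
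$$\begin{aligned}\big|\operatorname{tr}[A(Q^{\otimes i}\otimes M'\otimes I)]\big|&=\big|\mathbb E\operatorname{tr}\big[A[u^{\otimes r}]\,(Q^{\otimes i}\otimes gg^*\otimes I)\big]\big|\\&\le\eta\,\mathbb E\operatorname{tr}\big[P_{s-r}(Q^{\otimes i}\otimes gg^*\otimes I)\big]\\&=\eta\operatorname{tr}\big[P_{s-r}(Q^{\otimes i}\otimes I)\big]\ \le\ m\eta(1-\kappa)^i.\end{aligned}$$
By convexity the same bound holds for $M$. Now take the trace of $A$ against the identity
$$I=Q^{\otimes N}+\sum_{i=0}^{N-1}Q^{\otimes i}\otimes M\otimes I,$$
bound the first term by (9), and sum the geometric series. If $N=1$ and $A\succeq0$, use instead $\kappa\operatorname{tr}A\le\operatorname{tr}(AM)\le m\eta$. ∎

### Step 4

Let $\varepsilon=\|k-\hat k\|_{p,q,R}$; we may assume $\varepsilon\le1$. Take $N=1$ if $\hat k$ is positive semidefinite, and $N=\lceil4\kappa^{-1}\ln m\rceil$ otherwise. Then $s=NL$ satisfies
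$$160\ln m\le s\le C\ell\le C\sqrt d.$$
We choose the constant of the theorem so that $R\ge15s^{3/2}$ and $d$ is large enough for the estimates below. Put
$$h=(\hat k-k)\mathbf 1_{B_R\times B_R},\qquad F=k+h.$$
Then $|F|\le2$ everywhere, and $F=\hat k$ on $B_R\times B_R$. Derivatives of $h$ are taken in the interior of $B_R\times B_R$ and extended by zero.

*Hermite coefficients.* Fix $\theta\in[1,s^3]$ and $z\in\mathbb R^d$. Let $\tau=\theta/d$, and let $\gamma$ be the density of $N((z,z),\tau I_{2d})$. Write $D^{a,b}$ for the $d^a\times d^b$ matrix of partial derivatives of order $a$ in $x$ and $b$ in $y$. Define
$$T^{a,b}(f)=\frac{\tau^{(a+b)/2}}{\sqrt{a!\,b!}}\int f\,D^{a,b}\gamma.$$
The functions $\tau^{|\alpha|/2}\partial^\alpha\gamma/(\sqrt{\alpha!}\,\gamma)$, for $\alpha\in\mathbb N^{2d}$, are orthonormal in $L^2(\gamma)$. Each multi-index $\alpha$ of bidegree $(a,b)$ occurs $a!\,b!/\alpha!$ times in $D^{a,b}$. Bessel's inequality therefore gives
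$$\|T^{a,b}(f)\|_2^2\le\int f^2\gamma.\tag{10}$$

*Localization.* Outside the ball we have no control of $\hat k$, so we insert a cutoff. Let $\nu=1/((s+1)\sqrt d)$, and let $\zeta_0$ be the convolution of $\mathbf 1_{B_{5R/6}}$ with $s+1$ copies of the uniform law on $[-\nu,\nu]^d$. Then $\zeta_0\in C^s$ equals $1$ on $B_{2R/3}$ and is supported in the interior of $B_R$. It satisfies $|\partial^\alpha\zeta_0|\le\nu^{-|\alpha|}$ for $|\alpha|\le s$.

Put $\zeta(x,y)=\zeta_0(x)\zeta_0(y)$, and define $\tilde T^{a,b}$ like $T^{a,b}$, with $\zeta\gamma$ in place of $\gamma$. For the rest of this step assume $\|z\|_2\le R/3$. We claim that
$$\|T^{a,b}(f)-\tilde T^{a,b}(f)\|_2\le e^{-d}\sup|f|\qquad(a,b\le s).\tag{11}$$
A standard Gaussian vector in $\mathbb R^d$ has norm above $5\sqrt d$ with probability at most $e^{-8d}$. Since $5\sqrt{\tau d}\le R/3$, the complement of $B_{2R/3}\times B_{2R/3}$ has $\gamma$-measure at most $2e^{-8d}$. By Leibniz's rule, each entry of $\int fD^{a,b}((1-\zeta)\gamma)$ is a sum of at most $4^s$ terms. Cauchy–Schwarz bounds each term by
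$$\left|\int f\,\partial^\alpha(1-\zeta)\,\partial^\beta\gamma\right|\le\sup|f|\cdot\nu^{-2s}\,\tau^{-|\beta|/2}\sqrt{\beta!}\cdot\sqrt2\,e^{-4d}.$$
There are at most $d^{2s}$ entries. All factors other than $e^{-4d}\sup|f|$ are at most $e^{Cs\ln d}=e^{o(d)}$, which proves (11).

*The matrix to which Lemma 3 applies.* Let
$$A=\tilde T^{s,s}(\hat k)=\tilde T^{s,s}(F)=\tilde T^{s,s}(k)+\tilde T^{s,s}(h).$$
Consider the $(i,j)$ summand of (4). As a function of $x$ it is constant along every $v\perp\omega_i$, so its integral against a $v$-derivative of a compactly supported function vanishes. The same holds in $y$, with $\omega_j$. Its contribution to $A$ is thus a multiple of $\omega_i^{\otimes s}(\omega_j^{\otimes s})^T$, and $A$ is supported on $W_s$. In particular, by (10) and (11),
$$\|A\|_1\le\sqrt m\,\|A\|_2\le3\sqrt m.$$
Since $\zeta\gamma$ is the product of one function evaluated at $x$ and at $y$, we have $A\succeq0$ whenever $\hat k$ is positive semidefinite.

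*The kernel contributes almost nothing.* Let $\vartheta$ be uniform on $\mathbb S^{d-1}$. Integration by parts and rotation invariance give
$$T^{s,s}(k)=\left(\int e^{-\tau\|\omega\|_2^2}\frac{(\tau\|\omega\|_2^2)^s}{s!}\,\mathrm d\Lambda(\omega)\right)\mathbb E\big[\vartheta^{\otimes s}(\vartheta^{\otimes s})^T\big].$$
The scalar factor is at most $1$. The matrix has squared Frobenius norm $\mathbb E\vartheta_1^{2s}\le(2s/d)^s$. Hence
$$\|\tilde T^{s,s}(k)\|_2\le(2s/d)^{s/2}+e^{-d}\le m^{-4}.\tag{12}$$

*The error has small contractions.* Integrating by parts $r$ times,
$$(u^{\otimes p}\otimes I)^T\,\tilde T^{s,s}(h)\,(u^{\otimes q}\otimes I)=(-1)^r\tau^{r/2}\frac{\sqrt{(s-p)!\,(s-q)!}}{s!}\,\tilde T^{s-p,s-q}\big(\partial^{p,q}_{u,u}h\big).$$
By (10), (11) and $s\ge2r$, the right side has Frobenius norm at most $2\varepsilon(2\tau/s)^{r/2}$. Further contractions with the unit vector $u$ do not increase this norm. With (12) we obtain $\eta\le2\varepsilon(2\tau/s)^{r/2}+m^{-4}$, and Lemma 3 gives
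$$|\operatorname{tr}A|\le C\varepsilon m\,(\tau/s)^{r/2}+Cm^{-3}.\tag{13}$$

For a second bound, suppose $p\ge1$; otherwise exchange the roles of $x$ and $y$. One integration by parts, (10), (11) and $\|\nabla_xh\|_2\le\varepsilon$ give
$$\|\tilde T^{s,s}(h)\|_2^2=\frac\tau s\sum_{i=1}^d\|\tilde T^{s-1,s}(\partial_{x_i}h)\|_2^2\le\frac{4\varepsilon^2\tau}s.$$
Consequently,
$$|\operatorname{tr}A|\le\sqrt m\,\|A\|_2\le2\varepsilon\sqrt m\,(\tau/s)^{1/2}+m^{-3}.\tag{14}$$

### Step 5

Now let $z\sim N\big(0,\frac{s^3-\theta}dI_d\big)$, and let $\pi_\theta=\mathbb E_z\gamma$. This is a centered Gaussian density on $\mathbb R^d\times\mathbb R^d$, with marginal covariances $\frac{s^3}dI$ and cross-covariance $\frac{s^3-\theta}dI$. Its Fourier transform shows that
$$\partial_\theta\pi_\theta=-\tfrac1d\langle\nabla_x,\nabla_y\rangle\pi_\theta.$$
Define $\Phi(\theta)=\int F\pi_\theta$ on $[1,s^3]$. Then $|\Phi|\le2$. Since $\langle\nabla_x,\nabla_y\rangle^s=\operatorname{tr}D^{s,s}$,
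$$\Phi^{(s)}(\theta)=(-1)^s\,s!\,\theta^{-s}\ \mathbb E_z\operatorname{tr}T^{s,s}(F).$$
If $\|z\|_2\le R/3$, then by (11) this trace differs from $\operatorname{tr}A$ by at most $2d^{s/2}e^{-d}\le m^{-3}$. By (10), the other values of $z$ contribute at most $2d^{s/2}e^{-8d}\le m^{-3}$ to the expectation. As $\theta\ge1$ and $s\le C\ln^2m$, the bounds (13) and (14) imply
$$|\Phi^{(s)}(\theta)|\le\mu\,s!\,\theta^{-s}(\theta/s)^\beta\tag{15}$$
for each of the two pairs
$$(\beta,\mu)=\Big(\tfrac r2,\ C\varepsilon md^{-r/2}+m^{-2}\Big),\qquad(\beta,\mu)=\Big(\tfrac12,\ 2\varepsilon\sqrt{m/d}+m^{-2}\Big).\tag{16}$$

We test $\Phi$ with the finite difference $\Delta f=\sum_{i=0}^r(-1)^i\binom rif(1+i)$. It satisfies $|\Delta f|\le2^r\sup|f|$ and $|\Delta f|\le\sup|f^{(r)}|$.

Taylor's formula at $s^3$ gives $\Phi=\Phi_0+\Phi_1$, where $\Phi_0$ is a polynomial of degree less than $s$ and
$$\Phi_1(\theta)=\int_1^{s^3}\Big(1-\frac\theta t\Big)_+^{s-1}b(t)\,\frac{\mathrm dt}t,\qquad b(t)=\frac{(-t)^s\,\Phi^{(s)}(t)}{(s-1)!}.$$
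By (15), $|b(t)|\le s\mu(t/s)^\beta$. Applied to $\theta\mapsto(1-\theta/t)_+^{s-1}$, the difference $\Delta$ is at most $\min\{2^r,(s/t)^r\}$ in absolute value. Since $1/2\le\beta\le r/2$,
$$|\Delta\Phi_1|\le s\mu\int_0^\infty\min\{2^r,x^{-r}\}\,x^{\beta-1}\,\mathrm dx\le Cs\mu.$$
Also $\sup|\Phi_1|\le s\mu\,s^{2\beta}/\beta\le2\mu s^{r+1}$, so $\sup|\Phi_0|\le2+2\mu s^{r+1}$. Applying Markov's inequality $r$ times on $[1,s^3]$ gives
$$|\Delta\Phi_0|\le(4/s)^r\big(2+2\mu s^{r+1}\big).$$
Altogether,
$$|\Delta\Phi|\le Cs\mu+2(4/s)^r.\tag{17}$$

On the other hand, $\int k\pi_\theta=\int e^{-\theta V}\mathrm d\Lambda$ with $V=\|\omega\|_2^2/d$, and $|h|\le\varepsilon$. Hence (3) gives
$$\Delta\Phi\ge\int e^{-V}(1-e^{-V})^r\,\mathrm d\Lambda-2^r\varepsilon\ge c_1-2^r\varepsilon,\qquad c_1:=\lambda e^{-2}(1-e^{-1/2})^r.$$
If $2^r\varepsilon\ge c_1/2$, the theorem holds. Otherwise (17) forces $s\mu\ge c$ for both pairs in (16), because $s\ge160\ln d$ is large. Since $s/m^2\to0$ as $d\to\infty$, we conclude that
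$$\varepsilon\ge\frac cs\cdot\frac{d^{r/2}}m\qquad\text{and}\qquad\varepsilon\ge\frac cs\sqrt{\frac dm}.$$
As $s\le C\ell$, Theorem 1 follows. ∎

### Proof of Theorem 2

**(i)** We treat large and small projections separately, as in [1]. Let $\Lambda_m$ be the empirical measure of the frequencies. For fixed $z=x-y$, each derivative of the error is, up to sign, a symmetric multilinear form in the directions. By polarization it suffices to bound $(\Lambda_m-\Lambda)f_{u,z}$, where
$$f_{u,z}(\omega)=\langle\omega,u\rangle^a\cos^{(a)}\langle\omega,z\rangle,\qquad a\le r,\quad u\in\mathbb S^{d-1},\quad z\in B_{2R}.$$
Let $\bar f_{u,z}$ be the same function with $\langle\omega,u\rangle$ clipped to $[-b,b]$, where $b^2=30\ln m$.

An $i\times d$ standard Gaussian matrix has spectral norm above $\sqrt d+\sqrt i+t$ with probability at most $e^{-t^2/2}$. Take $t^2=2d+4i\ln m$ and a union bound over subsets. With probability at least $1-e^{-d}$,
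$$\sum_{j\in J}\langle\omega_j,u\rangle^2\le9d+15|J|\ln m\qquad\text{for all }J\subset\{1,\dots,m\},\ u\in\mathbb S^{d-1}.\tag{18}$$
For $J=\{j:|\langle\omega_j,u\rangle|>b\}$, the last term is at most half of the left side, so the left side is at most $18d$. Since $r\ge2$,
$$\Lambda_m|f_{u,z}-\bar f_{u,z}|\le\frac1m\sum_{j\in J}|\langle\omega_j,u\rangle|^r\le\frac{(18d)^{r/2}}m.$$
By Cauchy–Schwarz, also $\Lambda|f_{u,z}-\bar f_{u,z}|\le Ce^{-b^2/4}\le C/m$.

The clipped functions are bounded by $b^r$ and have variance at most $C$. Take an $m^{-2}$-net of $\mathbb S^{d-1}\times B_{2R}$ with at most $e^{CD}$ points. By Bernstein's inequality, with probability at least $1-e^{-d}$,
$$|(\Lambda_m-\Lambda)\bar f_{u,z}|\le C\big(\sqrt{D/m}+b^rD/m\big)$$
on the whole net and for all $a\le r$. Finally, $\bar f_{u,z}(\omega)$ is $Cb^r\|\omega\|_2$-Lipschitz in $(u,z)$, and (18) gives $\|\omega_j\|_2\le C\sqrt m$. Passing from the net to all $(u,z)$ therefore costs at most $Cb^rm^{-3/2}$.

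**(ii)** By (i), with $m$ large, there is an RFF map $\varphi:\mathbb R^d\to\mathbb R^{2m}$ whose kernel is within $\varepsilon/2$ of $k$ in $\|\cdot\|_{r+1,r+1,R}$. Then $\|\langle u,\nabla\rangle^a\varphi(x)\|_2\le C$ for all $a\le r+1$, $u\in\mathbb S^{d-1}$ and $x\in B_R$. By polarization, the set
$$\mathcal T=\{\langle u,\nabla\rangle^a\varphi(x):\ a\le r,\ u\in\mathbb S^{d-1},\ x\in B_R\}$$
is a union of $r+1$ images of $\mathbb S^{d-1}\times B_R$ under maps that are bounded by $C$ and $C$-Lipschitz. Let $\mathcal T'=(\mathcal T+\mathcal T)\cup(\mathcal T-\mathcal T)$. For a standard Gaussian vector $\xi$, Dudley's inequality gives
$$w:=\mathbb E\sup_{t\in\mathcal T'}|\langle\xi,t\rangle|\le C\sqrt{d\ln(2R)}.$$
For an $n\times2m$ standard Gaussian matrix $\Xi$, the matrix deviation inequality [23, Theorem 9.1.1] states that
$$\mathbb E\sup_{t\in\mathcal T'}\big|\|\Xi t\|_2-\sqrt n\,\|t\|_2\big|\le Cw.$$
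Take $n$ to be a large constant times $d\ln(2R)/\varepsilon^2$. For some realization, $\Xi/\sqrt n$ then preserves all inner products on $\mathcal T$ up to $\varepsilon/2$. The map $\phi=\Xi\varphi/\sqrt n$ has the required property. ∎

# Supplement

## A FEWER FREQUENCIES ON SMALL BALLS

We prove (5) by combining fast matrix multiplication [21] with the large almost Euclidean sections of the Schatten 4-norm [5, 13].

The terms of the Gaussian kernel's Taylor series that have degree at most two in each of $x$ and $y$ sum to
$$k_2(x,y)=\Big(1-\tfrac12\|x\|_2^2\Big)\Big(1-\tfrac12\|y\|_2^2\Big)+\langle x,y\rangle+\tfrac12\langle x,y\rangle^2.$$
For $a,b\le2$, the function $\partial^{a,b}_{u,v}(k-k_2)$ vanishes at the origin. It depends only on the inner products among $x,y,u,v$, so it can be estimated in dimension four. Hence $\|k-k_2\|_{2,2,R}\le CR$ for $R\le1$, with $C$ absolute. The first two terms of $k_2$ use only the $d$ coordinate directions, so it remains to approximate $\langle x,y\rangle^2$.

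Let $n=\lceil d^{0.67}\rceil$, and let $G_1,\dots,G_d$ be independent real standard Gaussian $n\times n$ matrices. Put
$$U_x=\sum_ix_iG_i,\qquad Q(x,y)=\operatorname{tr}\big(U_xU_x^TU_yU_y^T\big).$$
Wick's formula gives
$$\mathbb EQ(x,y)=n^3\|x\|_2^2\|y\|_2^2+(n^3+n^2)\langle x,y\rangle^2.\tag{19}$$
Let $S(x,y)$ be the Schatten 4-norm of the $n\times2n$ matrix $[U_x\ \,U_y]$. Then $S^4=\|U_xU_x^T+U_yU_y^T\|_2^2$, so
$$2Q(x,y)=S(x,y)^4-S(x,0)^4-S(0,y)^4.\tag{20}$$
The function $\bar S=(\mathbb ES^4)^{1/4}$ is a seminorm in $(x,y)$. By (19) it is at most $Cn^{3/4}$ on $B_1\times B_1$.

For fixed $x,y\in B_1$, the variable $S(x,y)$ is a $\sqrt2$-Lipschitz function of the Gaussian entries. Gaussian concentration gives $\mathbb P(|S-\bar S|>C+t)\le2e^{-t^2/4}$. With probability tending to one, $S$ is also $2n\sqrt d$-Lipschitz in $(x,y)$. A union bound over a $d^{-2}$-net therefore yields a realization with
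$$\sup_{B_1\times B_1}|S-\bar S|\le C\sqrt{d\ln d}=o(n^{3/4}).$$
By (19) and (20), the biquadratic form
$$n^{-3}Q(x,y)-\|x\|_2^2\|y\|_2^2-\langle x,y\rangle^2$$
is $o(1)$ uniformly on $B_1\times B_1$. By polarization it is also $o(1)$ in $\|\cdot\|_{2,2,1}$. Let $\hat k$ be $k_2$ with $\langle x,y\rangle^2$ replaced by $n^{-3}Q(x,y)-\|x\|_2^2\|y\|_2^2$. Then $\|k-\hat k\|_{2,2,R}\le CR+o(1)$ for $R\le1$.

It remains to count directions. Strassen's algorithm expresses all entries of $U_xU_x^T$ as linear combinations of the same $7^{\lceil\log_2n\rceil}$ products of two linear forms in $x$. Each product is a difference of two squares of linear forms. Since $Q(x,y)$ is bilinear in $U_xU_x^T$ and $U_yU_y^T$, the function $\hat k$ has the form (4) with
$$m\le d+2\cdot7^{\lceil\log_2n\rceil}=O\big(d^{0.67\log_27}\big)=O\big(d^{1.89}\big).$$
This is at most $d^{1.9}$ for large $d$. ∎
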